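# A Lower Bound for the Damped Gauss-Newton Method on Second-Order Cone Programs with a Unique Solution and an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen (Appl. Math. Optim. 59:293–318, 2009) proved that their damped Gauss-Newton method for the second-order cone complementarity problem converges superlinearly at regular nondegenerate solutions. We show that these assumptions cannot be weakened to uniqueness of the solution and a Lipschitz error bound, even for linear second-order cone programs. For each damping exponent $p_2>0$ and each $\gamma\in(0,1)$, we construct a primal and dual strictly feasible program in 24 variables that has both properties. If the Armijo constant is below $(1-\gamma^2)/2$, then from an open set of starting points the method takes unit steps and converges with Q-factor exactly $\gamma$. The same happens for a nonnegative least-squares problem in 13 variables. Conversely, for affine problems and $p_2\le2$, an error bound at an isolated solution gives local linear convergence. In this range of exponents the linear rate is therefore sharp.

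## 1 Introduction

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}\subseteq\mathbb R^n$, where $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|x_2\|\}$ and $\mathcal K^1=\mathbb R_+$. The second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$
In this paper $F,G:\mathbb R^n\to\mathbb R^n$ are affine, and two cases will concern us. One is the linear complementarity problem (LCP)
$$\mathcal K=\mathbb R^n_+,\qquad F(\zeta)=M\zeta+F(0),\qquad G(\zeta)=\zeta.\tag{2}$$
The other comes from the linear second-order cone program (SOCP)
$$\min\ c^Tz\quad\text{s.t.}\quad Az=A\hat z,\quad z\in\mathcal K,\tag{3}$$
with $A$ of full row rank. As in [3, 14], its optimality conditions are written in the form (1) with
$$F(\zeta)=\hat z+(I-\Pi)\zeta,\qquad G(\zeta)=c-\Pi\zeta,\qquad\Pi=A^T(AA^T)^{-1}A.\tag{4}$$

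Let $\phi(x,y)=(x^2+y^2)^{1/2}-x-y$ be the Fischer-Burmeister (FB) function, with powers taken in the Jordan algebra of the cone. The solutions of (1) are the zeros of $\Phi(\zeta)=(\phi(F_i(\zeta),G_i(\zeta)))_{i=1}^q$; see [9]. Put $\Psi=\frac12\|\Phi\|^2$. The method of Pan and Chen [14] performs an Armijo search on $\Psi$ along
$$d=-(V^TV+\mu I)^{-1}\nabla\Psi(\zeta),\qquad V\in\partial_B\Phi(\zeta),\qquad\mu=p_1\|\Phi(\zeta)\|^{p_2}.\tag{5}$$
They proved superlinear convergence at a solution $\zeta^*$ that satisfies a regularity condition on $\nabla F$ and $\nabla G$ and is *nondegenerate*, meaning that $F(\zeta^*)+G(\zeta^*)\in\operatorname{int}\mathcal K$. They also noted that their two slowest test problems were linear SOCPs with degenerate solutions.

Nondegeneracy is not essential in itself. The usual local theory needs only that all elements of $\partial_B\Phi(\zeta^*)$ be nonsingular [6]. Pan, Bi and Chen [13] studied local minimizers of nonlinear SOCPs under Robinson's constraint qualification, and showed that nonsingularity of the Clarke Jacobian of the FB system is equivalent to strong regularity there. Nonsingularity implies the weaker *error bound*
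$$\|\zeta-\zeta^*\|\le c_0\|\Phi(\zeta)\|\quad\text{for all }\zeta\text{ near }\zeta^*,\tag{6}$$
which corresponds to semistability in the sense of Bonnans [1].

There are good reasons to ask whether (6) is enough. For smooth equations and $1\le p_2\le2$, the iteration (5) converges quadratically under an error bound, even to nonisolated solutions [7, 16]. For complementarity and conic problems, fast convergence under weakened regularity has been obtained by identifying active sets [4], by adding correction steps [5, 8], and by solving regularized generalized equations [12]. On the negative side, Izmailov, Kurennoy and Solodov [11] proved linear convergence of Levenberg-Marquardt iterations to critical solutions of smooth equations, where the error bound fails. Slow convergence of the undamped FB Newton method on small degenerate examples was observed numerically in [4].

We show that (6) is not enough. Given $p_2>0$ and $\gamma\in(0,1)$, we construct a linear SOCP over $\mathbb R^{13}_+\times\mathcal K^{11}$ that is primal and dual strictly feasible, has a unique primal-dual solution, and satisfies (6). For every $p_1>0$ and every Armijo constant $\sigma<(1-\gamma^2)/2$, the method converges with Q-factor $\gamma$ from an open set of starting points (Theorem 5.1). It takes only unit steps and visits only points where $\Phi$ is differentiable, so neither backtracking nor the choice of $V$ causes the slowdown. A parallel construction gives an LCP with a symmetric positive semidefinite matrix. For $p_2\le2$, Theorem 5.2 gives the matching upper bound.

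To our knowledge, no earlier result rules out superlinear convergence of (5) on these classes under (6). Ours is a worst-case result: the data are tuned to $p_2$ and $\gamma$, and the open set is thin near the solution. We treat the size and the direction of the error separately, an idea familiar from Griewank's analysis [10] of Newton's method at singularities.

Throughout, $A\succ B$ means that $A-B$ is positive definite. Coordinates of $\mathbb R^4$ are numbered $0,1,2,3$ modulo 4, the unit vectors are $e_i$, and $\mathbf 1=(1,1,1,1)^T$. The cyclic shift is $Se_i=e_{i+1}$.

## 2 Preliminaries

The Jordan product on $\mathbb R\times\mathbb R^{l-1}$ is $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$, and $L_x$ denotes the map $y\mapsto x\circ y$. The B-subdifferential $\partial_B\Phi(\zeta)$ consists of the limits of Jacobians of $\Phi$ at points tending to $\zeta$. We use the following known facts.

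**Property 2.1**

(a) Let $l=1$, and let $(x,y)\ne(0,0)$ have polar angle $\theta$. The linearization of $\phi$ at $(x,y)$ is
$$(x^+,y^+)\mapsto-a(\theta)x^+-b(\theta)y^+,\qquad a(\theta)=1-\cos\theta,\quad b(\theta)=1-\sin\theta.$$

(b) If $z=(x^2+y^2)^{1/2}\in\operatorname{int}\mathcal K^l$, then $\phi$ is smooth near $(x,y)$, and $\phi'(x,y)(h,k)=L_z^{-1}(x\circ h+y\circ k)-h-k$ [14, Proposition 3.1].

(c) The function $\phi$ is Lipschitz and strongly semismooth [15], and $\|\phi\|^2$ has a Lipschitz gradient [2, 3]. Hence $\nabla\Psi$ is Lipschitz, and $\nabla\Psi(\zeta)=V^T\Phi(\zeta)$ for all $V\in\partial_B\Phi(\zeta)$. Near a solution $\zeta^*$, we have $\Phi(\zeta)-V(\zeta-\zeta^*)=O(\|\zeta-\zeta^*\|^2)$ for all such $V$.

**Algorithm 2.1** ([14, Algorithm 6.1]) Fix $p_1,p_2>0$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$ and $\zeta^0$. As long as $\nabla\Psi(\zeta^k)\ne0$, compute $d^k$ by (5) and set $\zeta^{k+1}=\zeta^k+s_kd^k$, where $s_k$ is the largest $s\in\{1,\rho,\rho^2,\dots\}$ satisfying
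$$\Psi(\zeta^k+sd^k)\le\Psi(\zeta^k)+\sigma s\nabla\Psi(\zeta^k)^Td^k.\tag{7}$$

The direction (5) is the unique minimizer in
$$\min_h\ \|\Phi(\zeta)+Vh\|^2+\mu\|h\|^2=2\Psi(\zeta)+\nabla\Psi(\zeta)^Td.\tag{8}$$
In particular $\nabla\Psi(\zeta)^Td\ge-2\Psi(\zeta)$. The unit step is therefore accepted whenever $\Psi(\zeta+d)\le(1-2\sigma)\Psi(\zeta)$.

By a *circulant* we mean a symmetric matrix
$$\operatorname{circ}(z_0,z_1,z_2)=z_0I+z_1(S+S^{-1})+z_2S^2.$$
Its eigenvalues are $z_0\pm2z_1+z_2$ and $z_0-z_2$. Products, inverses and positive semidefinite square roots of circulants are circulants.

**Lemma 2.1** *For $\gamma\in(0,1)$, the map $Z\mapsto Z(e_0-\gamma e_3)$ is a linear bijection from the circulants onto the hyperplane $\{x\in\mathbb R^4\mid x_1-x_3=\gamma(x_0-x_2)\}$.*

*Proof* The image of $\operatorname{circ}(z_0,z_1,z_2)$ is $(z_0-\gamma z_1,\ z_1-\gamma z_2,\ z_2-\gamma z_1,\ z_1-\gamma z_0)$. It lies in the hyperplane, and it vanishes only if $z_0=z_1=z_2=0$. □

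## 3 A Family of Degenerate Problems

Let $H,Z,\Xi$ be circulants with $E:=H-I\succ\mathbf 1\mathbf 1^T$, $Z\succ\mathbf 1\mathbf 1^T$ and $\Xi\succeq O$. They will be chosen in Section 4. For large $\tau>0$, the circulants
$$P_1=(E-\mathbf 1\mathbf 1^T-\tau^{-3}\Xi)^{1/2},\qquad C_1=P_1^{-1}(Z-\mathbf 1\mathbf 1^T-\tau^{-2}\Xi)P_1^{-1}$$
are well defined and positive definite. Put
$$P=\begin{pmatrix}-\mathbf 1^T\\P_1\\\tau^{-3/2}\Xi^{1/2}\end{pmatrix}\in\mathbb R^{9\times4},\qquad C=\operatorname{diag}(1,C_1,\tau I),\qquad\bar u=(0,1,\dots,1)\in\mathbb R^9.$$
Then $P^TP=E$ and $P^TCP=Z$. The matrices $Z_j:=P^TC^jP=\mathbf 1\mathbf 1^T+P_1C_1^jP_1+\tau^{j-3}\Xi$ satisfy
$$Z_2\to Z_2^\infty,\qquad Z_3\to Z_3^\infty+\Xi\qquad(\tau\to\infty),\tag{9}$$
where $Z_2^\infty$ and $Z_3^\infty$ do not depend on $\Xi$.

Our first problem is the LCP (2), with $\zeta=(x,u)$, that expresses optimality in
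$$\min\ \tfrac12\|C^{-1/2}(u-\bar u-Px)\|^2\quad\text{s.t.}\quad x\in\mathbb R^4_+,\ u\in\mathbb R^9_+.\tag{10}$$
Our second problem is the SOCCP (4) of the equivalent linear SOCP
$$\begin{aligned}\min\ s_1-s_2\quad\text{s.t.}\quad&s_1+s_2=2,\quad\xi=C^{-1/2}(u-\bar u-Px),\\&x\in\mathbb R^4_+,\quad u\in\mathbb R^9_+,\quad(s_1,s_2,\xi)\in\mathcal K^{11}.\end{aligned}\tag{11}$$
Its ten equality constraints are linearly independent.

We introduce affine coordinates $(x,w)$ for $\zeta$ in which the two problems look alike. Denote the variables complementary to $x$ and $u$ by $y$ and $v$.

For (10), we have $v=C^{-1}(u-\bar u-Px)$ and $y=-P^Tv$. Put $w=v$, $\Gamma=C$ and $\Sigma_0=O$.

For (11), the map $\zeta\mapsto(F(\zeta),G(\zeta))$ is an isometry onto $(\hat z+\ker A)\times(c+\operatorname{range}A^T)$. On this set the two $\mathcal K^{11}$-blocks have the form $(1+\alpha,1-\alpha,\xi)$ and $(1+\alpha',-1+\alpha',\eta)$, and we have $v=-C^{-1/2}\eta$ and $y=-P^Tv$. Put
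$$v'=\tfrac12(\xi+\eta),\qquad w=(v,\ v',\ \alpha+\alpha',\ \alpha'-\alpha),\qquad\Gamma=[\,C\ \ 2C^{1/2}\ \ O\,].$$
Then $\xi=2v'+C^{1/2}v$. Define a symmetric matrix $\Sigma_0$ by
$$w^T\Sigma_0w=\|\xi\|^2+\|\eta\|^2+\|v\|^2+\|P^Tv\|^2+2\alpha^2+2\alpha'^2.$$

In both cases, let $Q$ be $P$ padded with zero rows to the length of $w$, and set $D=\Gamma^TP$ and $\Sigma=\Gamma^T\Gamma+\Sigma_0$. Then
$$u=\bar u+Px+\Gamma w,\qquad y=-Q^Tw.$$
The point $(x,w)=0$ is a solution, which we call $\zeta^*$. A subscript $*$ marks the first coordinate of $u$, $v$ and $w$, so that $w_*=v_*$.

We let $S$ act on $w$ by shifting each group of four coordinates and fixing the others. Then $SQ=QS$ and $SD=DS$. The map $(x,w)\mapsto(Sx,Sw)$, also written $S$, is an isometry that permutes the components of $\Phi$. It therefore commutes with the step (5) wherever $\Phi$ is differentiable.

**Lemma 3.1** *For both problems the following hold.*

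(a) $\|\zeta-\zeta^*\|^2=x^THx+2w^TDx+w^T\Sigma w$.

(b) *The components of $\Phi$ are $\phi(x_i,y_i)$ for $i=0,\dots,3$, the component $\phi(u_*,v_*)$, and $-w_j+\chi_j(x,w)$ for $j\ne*$. Near the origin each $\chi_j$ is smooth, and*
$$\chi_j=O(\|w\|^2),\qquad\nabla_x\chi_j=O(\|w\|^2),\qquad\nabla_w\chi_j=O(\|w\|).$$

(c) *With $\iota=0$ for (10) and $\iota=1$ for (11),*
$$Q^TQ=E,\qquad Q^TD=Z,\qquad D^TD=Z_2+4\iota Z,$$
$$Q^T\Sigma Q=Z_2+\iota(2Z+E+E^2),\qquad Q^T\Sigma D=Z_3+\iota(6Z_2+5Z+EZ).$$

*Proof* The squared distance equals $\|x\|^2+\|Px+\Gamma w\|^2+w^T\Sigma_0w$, which gives (a). Part (c) follows by substituting the definitions.

For (b), note that $\phi(u_j,v_j)=-v_j+\big((u_j^2+v_j^2)^{1/2}-u_j\big)$, where $u_j$ is close to 1 when $j\ne*$. The $\mathcal K^{11}$-block depends on $w$ alone. By Property 2.1(b) with $z=(2,0,0)$, it is smooth, and its linear part is $-(\alpha+\alpha',\alpha'-\alpha,v')$. □

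**Proposition 3.1** *For both problems, $\zeta^*$ is the only solution and (6) holds. The program (11) and its dual are strictly feasible. For (10), the function $\Psi$ is coercive.*

*Proof* Deleting the terms $\chi_j$ from $\Phi$ leaves a continuous, positively homogeneous map of $(x,w)$. At a zero of this map, $w_j=0$ for $j\ne*$, so that $y=v_*\mathbf 1$ and $u_*=v_*-\mathbf 1^Tx$. Complementarity gives $0=x^Ty+u_*v_*=v_*^2$. The inequalities $x\ge0$ and $u_*\ge0$ then force $x=0$. Thus the map is bounded away from zero on the unit sphere, and (6) follows. The solution set is convex and $\zeta^*$ is isolated in it, so $\zeta^*$ is the only solution.

For strict primal feasibility, take $x,u>0$ and $\alpha$ large. For strict dual feasibility, take $v>0$ with $v_*$ large, and then $\alpha'$ large.

For (10), $\Phi$ differs by a bounded amount from the positively homogeneous map obtained by setting $\bar u=0$. A zero of the latter satisfies $x\ge0$ and $u=Px\ge0$, and is therefore the origin. This proves coerciveness. □

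## 4 Expansion of the Gauss-Newton Step

Fix $\gamma\in(0,1)$ and write $p=p_2$. The idea of the construction is as follows. Suppose that almost all of the error lies in a negative coordinate $x_0$, and that the pair $(x_3,y_3)$ points almost exactly along the positive $x$-axis. The linearized residual then barely restricts $x_3$. The step removes the error in $x_0$, but transfers a fraction $\gamma$ of it to $x_3$.

Because of the damping, the step also leaves remainders of relative size $\mu$ in the other pairs. By Property 2.1(a), their angles determine the next Jacobian, however small the remainders are. We choose the data so that each pair returns to the positive $x$-axis after three steps. The transfer can then repeat indefinitely.

Choose $h\in(2\gamma-1,\gamma^2)$, so that $\operatorname{circ}(1,\gamma,h)\succ O$. Put $H=\kappa\operatorname{circ}(1,\gamma,h)$, with $\kappa$ so large that $E\succ\mathbf 1\mathbf 1^T$. The vectors
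$$m_0=e_0-\gamma e_3,\qquad m_1=e_1-he_3,\qquad m_2=e_2-\gamma e_3$$
satisfy $(Hm_i)_3=0$. The vector
$$f^\circ:=-Hm_0=\kappa\,(\gamma^2-1,\ \gamma(h-1),\ \gamma^2-h,\ 0)$$
has the sign pattern $(-,-,+,0)$.

Let $Y^\circ=(R,Y_1^\circ,0,0)$ with $R,Y_1^\circ>0$. Starting from $\theta_0^\circ=\pi$, define successively for $i=0,1,2$
$$X_i^\circ=\frac{f_i^\circ}{a(\theta_i^\circ)^2}-\frac{b(\theta_i^\circ)}{a(\theta_i^\circ)}Y_i^\circ,\qquad N_i^\circ=\frac{b(\theta_i^\circ)}{a(\theta_i^\circ)}f_i^\circ,\qquad\theta_{i+1}^\circ=\arg(X_i^\circ,Y_i^\circ),\tag{12}$$
and put $X_3^\circ=N_3^\circ=0$. Since $X_0^\circ,X_1^\circ<0$, the angles $\theta_1^\circ,\theta_2^\circ$ lie in $(\pi/2,\pi)$. Hence
$$a(\theta_i^\circ)\in[1,2],\quad b(\theta_i^\circ)\in[0,1]\quad(i\le2),\qquad X_2^\circ\in[f_2^\circ/4,\,f_2^\circ],\qquad\theta_3^\circ=0.\tag{13}$$

**Lemma 4.1** *For every large $R$, there are $Y_1^\circ\in[\gamma R/2,\,2\gamma R]$ and a circulant $Z\succ\mathbf 1\mathbf 1^T$ such that*
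$$Zm_0=Y^\circ+EN^\circ.\tag{14}$$

*Proof* The vector $N^\circ$ depends continuously on $Y_1^\circ$, and by (13) it is bounded independently of $R$ and $Y_1^\circ$. Evaluated at the right side of (14), the linear form $x_1-x_3-\gamma(x_0-x_2)$ equals $Y_1^\circ-\gamma R+O(1)$. It therefore vanishes for some $Y_1^\circ=\gamma R+O(1)$, and Lemma 2.1 provides $Z$.

Since $\operatorname{circ}(1,\gamma,\gamma^2)\,m_0=(1-\gamma^2)(1,\gamma,0,0)$, we have
$$Z=\frac R{1-\gamma^2}\operatorname{circ}(1,\gamma,\gamma^2)+O(1).$$
The last circulant has the positive eigenvalues $(1\pm\gamma)^2$ and $1-\gamma^2$. Hence $Z\succ\mathbf 1\mathbf 1^T$ for large $R$. □

From now on $Z$ is given by Lemma 4.1, and we put
$$W^\circ=QN^\circ-Dm_0,\qquad(\bar X,\bar W)=\gamma^{-1-p}(SX^\circ,SW^\circ).\tag{15}$$
By (14), $-Q^TW^\circ=Y^\circ$.

Consider a point $\zeta$ with $x_0<0$ and $(x_i,y_i)\ne0$ for $i=1,2,3$. Let $\theta_i$ be the polar angle of $(x_i,y_i)$, taken in $(\theta_i^\circ-\pi,\theta_i^\circ+\pi]$. The *scaled coordinates* $(t,\mu,X,W,\omega)$ of $\zeta$ are defined by
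$$t=-x_0,\qquad\mu=p_1\|\Phi(\zeta)\|^p,\qquad x=t(-e_0+\mu X),\qquad w=t\mu W,$$
$$\theta_i=\theta_i^\circ+\mu\omega_i\qquad(i=1,2,3).$$

**Lemma 4.2** *Fix $R$, $\Xi$ and $\tau$. There are a matrix $J\in\mathbb R^{3\times3}$ with zero last column, a vector $\nu\in\mathbb R^3$ and a polynomial map $r$ such that the following holds as $t,\mu\to0$, uniformly for bounded $(X,W,\omega)$. The map $\Phi$ is differentiable at $\zeta$,*
$$\|\Phi(\zeta)\|=2t(1+O(\mu)),\qquad\|\zeta-\zeta^*\|=\sqrt\kappa\,t(1+O(\mu)),\tag{16}$$
*and the scaled coordinates of $S(\zeta+d)$ satisfy*
$$\begin{gathered}t'=\gamma t(1+O(\mu)),\qquad\mu'=\gamma^p\mu(1+O(\mu)),\qquad(X',W')=(\bar X,\bar W)+O(\mu),\\\omega'=\gamma^{-p}\big(J\omega+\omega_3^2\,\nu+r(X,W)\big)+O(t+\mu).\end{gathered}\tag{17}$$

*Proof* We have $u_*=t(1+O(\mu))>0$, so $\Phi$ is differentiable at $\zeta$. The component $\phi(x_0,y_0)$ is $2t+O(t\mu)$, and all other components are $O(t\mu)$. Together with Lemma 3.1(a), this gives (16).

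*Step 1: the normal equations.* Write the coordinates of $\zeta+d$ as
$$x^+=t(-\beta e_3+\mu X^+),\qquad X_3^+=0,\qquad w^+=t\mu W^+.$$
The unknowns are $\beta,X_0^+,X_1^+,X_2^+$ and $W^+$. Put
$$Y^+=-Q^TW^+,\qquad\delta=(x-x^+)/t=-e_0+\beta e_3+\mu(X-X^+),$$
and let $a_i=a(\theta_i)$, $b_i=b(\theta_i)$. Note that $\theta_0=\pi+\mu\omega_0+O(\mu^3)$, where $\omega_0:=(Q^TW)_0$.

We evaluate the linearization of each component of $\Phi$ at the new point. For $\phi(x_i,y_i)$ it is $-t\mu\Lambda_i$, where
$$\Lambda_i=a_iX_i^++b_iY_i^+\quad(i\le2),\qquad\Lambda_3=b_3Y_3^+-\beta a_3/\mu.$$
Put $N_i=b_i\Lambda_i$. Since $a_3=\frac12\mu^2\omega_3^2+O(\mu^4)$ and $b_3=1-\mu\omega_3+O(\mu^3)$,
$$Y_3^+-N_3=\mu\big(2\omega_3Y_3^++\tfrac12\beta\omega_3^2\big)+O(\mu^2).\tag{18}$$
In this step, $O(\cdot)$ in an expression involving the unknowns denotes an affine function of them with coefficients of that order.

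For the pair $(u_*,v_*)$, we have $a_*=\frac12\mu^2W_*^2+O(\mu^3)$ and $b_*=1-\mu W_*+O(\mu^2)$. Its linearization is therefore
$$-t\mu\big(b_*W_*^++\tfrac12\mu\beta W_*^2+O(\mu^2)\big).$$
By Lemma 3.1(b), each remaining component has linearization $-t\mu(W_j^++O(t\mu))$, and its gradient differs from that of $-w_j$ by $O(t\mu)$.

Now differentiate the objective in (8) with respect to $x^+$ and $w^+$, using Lemma 3.1(a), and divide by $2t\mu$. Up to terms $O(\mu^2+t\mu)$, we obtain
$$a_i\Lambda_i=f_i\quad(i\le2),\qquad0=f_3,\qquad\text{where }f:=H\delta+\mu D^T(W-W^+),\tag{19}$$
$$W^+=QN+D\delta+\mu\Sigma(W-W^+)-\mu g\,e_*,\qquad\text{where }g:=\tfrac12\beta W_*^2-2W_*W_*^+.\tag{20}$$
Here $e_*$ is the first unit vector in the $w$-space, so $Q^Te_*=-\mathbf 1$. Multiplying (20) by $-Q^T$ gives, with the same accuracy,
$$Y^+-N=-HN-Z\delta+\mu k,\qquad k:=-Q^T\Sigma(W-W^+)-g\mathbf 1.\tag{21}$$

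*Step 2: the limiting system.* At $\mu=0$, this square linear system has at most one solution. Indeed, $f_3=0$ gives $\beta=\gamma$, so that $\delta=-m_0$ and $f=f^\circ$. Then (19) determines $\Lambda_i$ and $N_i$ for $i\le2$. The last row of (21), together with (18), determines $N_3$. Equation (20) then determines $W^+$ and $Y^+$, and the definition of $\Lambda_i$ determines $X^+$.

By (12), (14) and (15), the triple $(\gamma,X^\circ,W^\circ)$ is a solution. The limiting system is therefore nonsingular. Consequently each unknown equals its limiting value, plus $\mu$ times a first-order coefficient, plus $O(\mu^2+t\mu)$. We mark first-order coefficients by a dot.

*Step 3: the first-order terms.* From (19),
$$\dot\delta=\dot\beta e_3+X-X^\circ,\qquad\dot f=H\dot\delta+D^T(W-W^\circ),\qquad\dot f_3=0.\tag{22}$$
These equations determine $\dot\beta$, $\dot\delta$ and $\dot f$, which do not depend on $\omega$.

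For $i\le2$, (19) gives $N_i=(b_i/a_i)f_i$ and $X_i^+=f_i/a_i^2-(b_i/a_i)Y_i^+$. With $a$, $b$ and their derivatives evaluated at $\theta_i^\circ$, it follows that
$$\dot N_i=\frac ba\dot f_i+\Big(\frac ba\Big)'f_i^\circ\omega_i,\qquad\dot X_i=\frac{\dot f_i}{a^2}-\frac ba\dot Y_i+\Big[\Big(\frac1{a^2}\Big)'f_i^\circ-\Big(\frac ba\Big)'Y_i^\circ\Big]\omega_i.\tag{23}$$
Since $Y_3^\circ=0$, (18) gives $\dot Y_3-\dot N_3=\frac12\gamma\omega_3^2$. Taking the inner product of (21) with $m_i$, we find for $i\le2$
$$\dot Y_i=\dot N_i-\sum_{j=0}^2(Hm_i)_j\dot N_j+\langle m_i,\,k-Z\dot\delta\rangle-\tfrac12\gamma\,(m_i)_3\,\omega_3^2,\tag{24}$$
where $k$ is evaluated at $\beta=\gamma$ and $W^+=W^\circ$.

The polar angle of $(X_i^+,Y_i^+)$ is
$$\theta_{i+1}^\circ+\mu\,\frac{X_i^\circ\dot Y_i-Y_i^\circ\dot X_i}{(X_i^\circ)^2+(Y_i^\circ)^2}+O(\mu^2+t\mu),\qquad i=0,1,2.\tag{25}$$
By (22)–(24), the three fractions form a vector $J\omega+\omega_3^2\nu+r(X,W)$ with no term linear in $\omega_3$.

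Finally, $t'=\beta t$, and the argument for (16) gives $\|\Phi(\zeta+d)\|=2t'(1+O(\mu))$. This yields the formula for $\mu'$. Since $(X',W')=\frac{\mu}{\beta\mu'}(SX^+,SW^+)$, the rest of (17) follows. □

A large constant term in the last line of (17), combined with the quadratic term, could make $\omega$ grow without bound. The matrix $\Xi$ was introduced to prevent this.

**Lemma 4.3** *For each of the two problems, $R$, $\Xi$ and $\tau$ can be chosen so that the map*
$$\Omega(\omega)=\gamma^{-p}\big(J\omega+\omega_3^2\nu+\bar r\big),\qquad\bar r=r(\bar X,\bar W),$$
*has a fixed point $\bar\omega$ at which its derivative has spectral radius less than 1.*

*Proof* By (23)–(25), $J$ does not depend on $\Xi$ or $\tau$. Let $R\to\infty$. The constants in the following estimates depend only on $\gamma$, $p$ and $H$.

By (13), the coefficients of $\omega_1$ and $\omega_2$ in all $\dot X_i$ and $\dot Y_i$ are $O(1)$, except that the coefficient of $\omega_1$ in $\dot X_1$ is $O(R)$. The vector $(X_i^\circ,Y_i^\circ)$ has length at least $\gamma R/2$ for $i=0,1$, and at least $f_2^\circ/4$ for $i=2$. Hence
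$$J=\begin{pmatrix}O(R^{-1})&O(R^{-1})&0\\O(1)&O(R^{-1})&0\\O(1)&O(1)&0\end{pmatrix}.$$
Let $\hat J$ be the leading $2\times2$ block. For large $R$, the spectral radius of $J$ is less than $\gamma^p$, and $(\gamma^pI-\hat J)^{-1}=O(1)$.

At a point with $\omega_3=0$, the derivative of $\Omega$ is $\gamma^{-p}J$. A fixed point with $\bar\omega_3=0$ exists provided that
$$B:=\bar r_3+(J_{31},J_{32})(\gamma^pI-\hat J)^{-1}(\bar r_1,\bar r_2)^T=0.$$
It remains to arrange this equality.

Put $T=\gamma^{-1-p}S-I$. Then $\bar W-W^\circ=QTN^\circ-DTm_0$. The quantities $\bar X$, $X^\circ$, $Q^T\bar W$, $W_*^\circ=\mathbf 1^T(m_0-N^\circ)$ and $\bar W_*$ do not depend on $\Xi$ or $\tau$. Lemma 3.1(c) and (21)–(25) thus show that $B$ is an affine function of $(Z_2,Z_3)$, with coefficients independent of $\Xi$ and $\tau$.

The matrix $Z_3$ enters only through the term $Z_3Tm_0$ of $k$. It contributes $\langle m_i,Z_3Tm_0\rangle$ to $\dot Y_i$, and $-b/a$ times this amount to $\dot X_i$. The part of $B$ that is linear in $Z_3$ is therefore
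$$\ell(Z_3)=\frac{\langle m_2,Z_3Tm_0\rangle}{X_2^\circ}+O\big(\|Z_3\|/R\big).$$
With $\mathbf j=(1,-1,1,-1)^T$, we compute
$$\langle m_2,\mathbf 1\mathbf 1^TTm_0\rangle=(1-\gamma)^2(\gamma^{-1-p}-1)>0,$$
$$\langle m_2,\mathbf j\mathbf j^TTm_0\rangle=-(1+\gamma)^2(\gamma^{-1-p}+1)<0.$$
Fix $R$ so large that, in addition to the earlier requirements, $\ell(\mathbf 1\mathbf 1^T)>0>\ell(\mathbf j\mathbf j^T)$.

By (9), $B\to B_\infty+\ell(\Xi)$ as $\tau\to\infty$, where $B_\infty$ does not depend on $\Xi$. Choose $\lambda>0$ so that this limit is positive for $\Xi=\lambda\mathbf 1\mathbf 1^T$ and negative for $\Xi=\lambda\mathbf j\mathbf j^T$. Both matrices are positive semidefinite circulants. Now fix $\tau$ so large that $B$ has these signs at the two matrices, and that $P_1$ and $C_1$ are positive definite on the whole segment joining them. Since $B$ is continuous on this segment, it vanishes somewhere on it. □

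## 5 Convergence Rate of the Damped Gauss-Newton Method

We can now prove the lower bound.

**Theorem 5.1** *Let $p_2>0$ and $\gamma\in(0,1)$. There exist*

(i) *a linear SOCP over $\mathbb R^{13}_+\times\mathcal K^{11}$, primal and dual strictly feasible and written in the form (4), and*

(ii) *an LCP (2) with a symmetric positive semidefinite $M\in\mathbb R^{13\times13}$ and coercive $\Psi$,*

*each of which has a unique solution $\zeta^*$, satisfies (6), and has the following property. For all $p_1>0$, $\rho\in(0,1)$ and $0<\sigma<(1-\gamma^2)/2$, there is an open set $U$ with $\zeta^*\in\operatorname{cl}U$ such that, from every $\zeta^0\in U$, Algorithm 2.1 generates an infinite sequence converging to $\zeta^*$ with*
$$\lim_{k\to\infty}\frac{\|\zeta^{k+1}-\zeta^*\|}{\|\zeta^k-\zeta^*\|}=\lim_{k\to\infty}\frac{\|\Phi(\zeta^{k+1})\|}{\|\Phi(\zeta^k)\|}=\gamma.$$
*Moreover, $\Phi$ is differentiable at every iterate, and all step lengths equal 1.*

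*Proof* Take (11) or (10), with the data of Lemma 4.3. Proposition 3.1 gives the stated properties of the problems.

By Lemma 4.3, there are a norm $|\cdot|$ on $\mathbb R^3$ and numbers $\vartheta<1$, $\varepsilon_1>0$ such that
$$|\Omega(\omega)-\bar\omega|\le\vartheta|\omega-\bar\omega|\qquad\text{whenever }|\omega-\bar\omega|<\varepsilon_1.$$
Choose $\varepsilon_2>0$ so that $\|(X,W)-(\bar X,\bar W)\|<\varepsilon_2$ implies $\gamma^{-p}|r(X,W)-\bar r|<(1-\vartheta)\varepsilon_1/2$. Let $U$ consist of the points whose scaled coordinates are defined and satisfy
$$|\omega-\bar\omega|<\varepsilon_1,\qquad\|(X,W)-(\bar X,\bar W)\|<\varepsilon_2,\qquad t+\mu<\varepsilon_3.$$
For small $\varepsilon_3$ this set is open, and (17) shows that $\zeta\in U$ implies $S(\zeta+d)\in U$.

By (16) and (17), $\Psi(\zeta+d)/\Psi(\zeta)=\gamma^2+O(\mu)$. After decreasing $\varepsilon_3$, this ratio is less than $1-2\sigma$ throughout $U$. Hence $d\ne0$, so the algorithm does not stop, and the unit step is accepted. By symmetry and induction, $S^k\zeta^k\in U$ for all $k$. The values $\Psi(\zeta^k)$ tend to zero geometrically, so $\mu\to0$ along the sequence. Convergence and the two limits now follow from (16) and (17).

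It remains to show that $\zeta^*\in\operatorname{cl}U$. For small $t>0$, put $\mu_0=p_1(2t)^p$. For $i=1,2,3$, the pair $(\bar X_i,-(Q^T\bar W)_i)$ is nonzero and has angle $\theta_i^\circ$. Since $Q^T$ is surjective, there is $(X,W)=(\bar X,\bar W)+O(\mu_0)$ with $X_0=0$ for which these angles become $\theta_i^\circ+\mu_0\bar\omega_i$.

At the point $x=t(-e_0+\mu_0X)$, $w=t\mu_0W$, we have $\mu=\mu_0(1+O(\mu_0))$. Its last three scaled coordinates are therefore $(\bar X,\bar W,\bar\omega)+O(\mu_0)$. The point lies in $U$ for all small $t$, and it tends to $\zeta^*$ as $t\to0$. □

Every admissible parameter choice in Algorithm 2.1 is covered by some $\gamma$. For the value $\sigma=10^{-4}$ used in [14], one may take $\gamma=0.9998$.

The next result, which uses standard arguments, shows that for $p_2\le2$ nothing slower than linear convergence can occur.

**Theorem 5.2** *Let $F$ and $G$ be affine, let $\zeta^*$ be a solution satisfying (6), and let $0<p_2\le2$. From every $\zeta^0$ close enough to $\zeta^*$, Algorithm 2.1 either stops at $\zeta^*$, or $\Psi(\zeta^k)\to0$ Q-linearly and $\zeta^k\to\zeta^*$ R-linearly.*

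*Proof* Let $\zeta\ne\zeta^*$ lie in a small ball about $\zeta^*$. Put $\Delta=\zeta-\zeta^*$ and $\varrho=\Phi(\zeta)-V\Delta$. By Property 2.1(c) and (6), $\varrho=O(\|\Phi(\zeta)\|^2)$. Also $\mu\ge p_1\|\Phi(\zeta)\|^2$. Since $d=-(V^TV+\mu I)^{-1}V^T(V\Delta+\varrho)$, there is a constant $c_1$ with
$$\|d\|\le\|\Delta\|+\frac{\|\varrho\|}{2\sqrt\mu}\le c_1\|\Phi(\zeta)\|.$$
Taking $-\Delta$ as a trial point in (8) gives, if the ball is small enough,
$$2\Psi(\zeta)+\nabla\Psi(\zeta)^Td\le\|\varrho\|^2+\mu\|\Delta\|^2\le\Psi(\zeta).$$
Thus $\nabla\Psi(\zeta)^Td\le-\Psi(\zeta)$.

Let $L$ be a Lipschitz constant of $\nabla\Psi$. Then (7) holds for all $s\le(1-\sigma)/(Lc_1^2)$. The step length is therefore at least $\underline s=\min\{1,\rho(1-\sigma)/(Lc_1^2)\}$, and the step multiplies $\Psi$ by at most $1-\sigma\underline s$.

The new point is within $(c_0+c_1)\|\Phi(\zeta)\|$ of $\zeta^*$. Hence all iterates remain in the ball if $\zeta^0$ is close enough to $\zeta^*$, and (6) completes the proof. □

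**Remark 5.1** Degeneracy is necessary in Theorem 5.1. At a nondegenerate solution $\Phi$ is smooth, so (6) forces $\Phi'(\zeta^*)$ to be nonsingular, and local convergence is superlinear.

The nonpolyhedral cone in part (i) is necessary as well. A unique primal-dual solution of a linear program is nondegenerate by the Goldman-Tucker theorem. The Jacobian there is nonsingular, because a small step along a kernel vector would give a second solution. Thus uniqueness guarantees superlinear local convergence for linear programs, and this guarantee is lost once a single Lorentz cone is allowed.

## 6 Conclusions

For $p_1>0$ and $0<p_2\le2$, the worst-case local rate of the damped Gauss-Newton method on affine problems satisfying (6) is exactly linear. The lower bound holds for every $p_2>0$. It is attained by strictly feasible linear SOCPs with a unique primal-dual solution, and by nonnegative least-squares problems with a coercive merit function. Any extension of [14, Theorem 6.2] to degenerate solutions must therefore assume more than monotonicity, uniqueness and the error bound, or else change the algorithm.

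Our examples depend on $p_2$, and we make no claim about generic data. The undamped direction $p_1=0$, used in the experiments of [14], is also outside the scope of these results.

## References

1. Bonnans, J.F.: Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. **29**, 161–186 (1994)
2. Chen, J.-S., Sun, D., Sun, J.: The $SC^1$ property of the squared norm of the SOC Fischer-Burmeister function. Oper. Res. Lett. **36**, 385–392 (2008)
3. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
4. Daryina, A.N., Izmailov, A.F., Solodov, M.V.: A class of active-set Newton methods for mixed complementarity problems. SIAM J. Optim. **15**, 409–429 (2004)
5. Ding, C., Feng, F., Li, X.: Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551 (2026)
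6. Facchinei, F., Kanzow, C.: A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems. Math. Program. **76**, 493–512 (1997)
7. Fan, J., Yuan, Y.: On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption. Computing **74**, 23–39 (2005)
8. Feng, F., Ding, C., Li, X.: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814 (2024)
9. Fukushima, M., Luo, Z.-Q., Tseng, P.: Smoothing functions for second-order-cone complementarity problems. SIAM J. Optim. **12**, 436–460 (2002)
10. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. Numer. Math. **35**, 95–111 (1980)
11. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
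12. Lee, C.-p., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)
13. Pan, S., Bi, S., Chen, J.-S.: Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming. Abstr. Appl. Anal. **2013**, Article 602735 (2013)
14. Pan, S., Chen, J.-S.: A damped Gauss-Newton method for the second-order cone complementarity problem. Appl. Math. Optim. **59**, 293–318 (2009)
15. Sun, D., Sun, J.: Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions. Math. Program. **103**, 575–581 (2005)
16. Yamashita, N., Fukushima, M.: On the rate of convergence of the Levenberg-Marquardt method. Computing Suppl. **15**, 239–249 (2001)
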